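# The Price of One Noisy Direction: Time Lower Bounds in Every Norm under Generalized Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Ringmaster LMO (Sadiev et al., 2026) has a time guarantee in every norm under $(L_0,L_1)$-smoothness. Lower bounds for arbitrary norms were left open. One obstacle is that the constant $\rho$ in the guarantee can come from a single direction, whereas the usual hard instances spread noise over many.

We show that, in every norm of sufficiently large dimension and for $\varepsilon\le L_0/L_1$, every randomized algorithm needs $\widetilde\Omega(L_1\Delta_0\rho^2\sigma^2/\varepsilon^3)$ stochastic gradients. The noise in our instance is one scalar Gaussian along a fixed, known line. Hence Ringmaster LMO is time-optimal up to logarithms in every such norm when $L_0\asymp L_1\varepsilon$, provided the workers are identical or number at most $\rho^2\sigma^2/\varepsilon^2$. For these workers, a matching algorithm shows that no polynomially larger bound holds in all norms.

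## 1 Introduction

Methods based on a linear minimization oracle (LMO), such as Muon, measure smoothness in a chosen norm. Sadiev et al. (2026) analyze an asynchronous method of this kind, with statistical cost of order $L_0\Delta_0\rho^2\sigma^2/\varepsilon^4$. Here $\sigma^2$ is the Euclidean noise variance and $\rho=\sup_{z\neq0}\|z\|_*/\|z\|_2$.

For a general norm, this supremum may be approached only near one line. A lower bound involving $\rho$ must then obtain its hardness from noise on that line, although all other partial derivatives are nearly exact. The synthetic benchmark of Sadiev et al. uses noise of this form, namely $\nabla f(x)+\xi\mathbf 1$ with a scalar Gaussian $\xi$. We therefore ask:

> *How much of the Ringmaster LMO bound can one noisy direction force?*

The answer depends on $L_1$. One noisy direction forces about $1+L_1\Delta_0/\varepsilon$ full batches, and about that many suffice.

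**Table 1.** The closest lower bounds.

| Work | Norm | Span of the noise | Heterogeneous times |
|---|---|---|---|
| Arjevani et al. (2023) | Euclidean | high-dimensional | no |
| Tyurin and Richtárik (2023) | Euclidean | high-dimensional | yes |
| Hübler et al. (2026); Zhang and Lin (2026) | spectral | high-dimensional | no |
| Theorem 4.1 **[new]** | any | one known line | yes |

### 1.1 Contributions

- **A lower bound in every norm.** Theorem 4.1, our main result, covers all randomized algorithms and all fixed worker speeds.
- **A new hard instance.** Section 3 builds a staircase that leads upward unless the algorithm learns many hidden signs. With high probability, the exact partial derivatives reveal none of them.
- **Tightness.** Theorem 4.2 shows that noise on a line has complexity $\widetilde\Theta(\varepsilon^{-3})$ for each fixed $L_1>0$.

### 1.2 Related work

**Lower bounds.** Hidden chains are the standard tool in nonconvex lower bounds (Carmon et al., 2020; Arjevani et al., 2023). The results in Table 1 exploit the structure of a particular norm. Liang and Luo (2026) study the complexity of stochastic $(L_0,L_1)$-smooth problems. Sokolov et al. (2026) give asynchronous upper bounds with noise measured in the dual norm. We know of no published lower bound that multiplies the initial gap by $\rho^2\sigma^2$ in every norm.

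**Borrowed ideas.** Our winding valley resembles Nesterov's Chebyshev–Rosenbrock function (Gürbüzbalaban and Overton, 2012). Hiding a slope through quantization is familiar as gradient masking (Athalye et al., 2018). The sawtooth in Section 3 and the use of sampling with bisection in Appendix D draw on the one-dimensional work of Chewi et al. (2023). Gladin et al. (2021) treat a small block of variables separately in convex problems.

## 2 Preliminaries and setup

### 2.1 Function and oracle assumptions

Fix a norm $\|\cdot\|$ on $\mathbb R^d$ with dual $\|\cdot\|_*$. We write $|\cdot|$ for the Euclidean norm and $c,C$ for positive absolute constants.

**Assumption 2.1.** The function $f$ is $C^1$, $f(x_0)-\inf f\le\Delta_0$, and
$$\|\nabla f(x)-\nabla f(y)\|_*\le\sup_{z\in[x,y]}\big(L_0+L_1\|\nabla f(z)\|_*\big)\|x-y\|.$$

This inequality holds if the local Lipschitz constant $\operatorname{lip}\nabla f(z)$ is at most $L_0+L_1\|\nabla f(z)\|_*$ everywhere.

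**Assumption 2.2.** A query at $x$ returns only a fresh unbiased gradient $g$, with $\mathbb E|g-\nabla f(x)|^2\le\sigma^2$.

Put
$$K_0=L_0\Delta_0/\varepsilon^2,\qquad K_1=L_1\Delta_0/\varepsilon.$$
Throughout, $K_0\ge C$ and $K_1\le K_0$. Both conditions hold for small $\varepsilon$.

Given $v$ with $\|v\|_*=1$, fix $e$ with $\|e\|=\langle v,e\rangle=1$. The **line oracle** with parameter $S>0$ returns
$$g=\nabla f(x)+\xi v,\qquad \xi\sim\mathcal N(0,S\varepsilon^2).$$
If $v$ attains $\rho$ and $S=\rho^2\sigma^2/\varepsilon^2$, this oracle satisfies Assumption 2.2.

### 2.2 Distributed computation model

There are $n$ workers, taking $\tau_1\le\dots\le\tau_n$ seconds per query. Let $H_m$ be the harmonic mean of the first $m$ times, and define
$$\mathcal T(R)=\min_{m\le n}H_m(1+R/m).$$
An algorithm chooses queries using its random seed and the answers received so far. It *solves the problem* if, on every admissible instance, its output satisfies $\|\nabla f\|_*\le\varepsilon$ with probability at least $2/3$. By Markov's inequality, expected accuracy $\varepsilon/3$ is enough.

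In this notation, Theorem 4.3 of Sadiev et al. gives time
$$O\big(K_0\,\mathcal T(S)\big),\qquad S=\rho^2\sigma^2/\varepsilon^2.\tag{1}$$
Their proof bounds the average gradient norm, so a uniformly chosen iterate can serve as the output.

## 3 The hard instance

A clock $t$ runs through $N$ stages. In stage $i$, the algorithm chooses $\eta_i\in[-1,1]$, and the objective changes by about $1/16+\theta_i\eta_i$ for a hidden sign $\theta_i$. Guessing therefore leads upward.

Each choice is stored on a circle, which is then wound into a very long curve. On that curve, the dependence on $\theta_i$ is confined to rare, gentle steps. Generalized smoothness permits steep walls around the curve, and these conceal the differences between its windings.

**Ingredients.** Set $\delta=1/72$ and fix smooth functions as follows.

- The step $\lambda$ is nondecreasing, equals $0$ on $(-\infty,1/4]$, and equals $1$ on $[3/4,\infty)$. Write $\lambda_j=\lambda(\cdot-j)$.
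- The cutoff $\chi:\mathbb R\to[0,1]$ equals $1$ on $(-\infty,0.4]$ and $0$ on $[0.6,\infty)$.
- The convex ramp $\psi(s)$ equals $0$ for $s\le\delta$ and $s-2\delta$ for $s\ge3\delta$.
- The bump $a$ is supported in $[-3/4,3/4]$, with $0\le a\le a(0)=1/4$ and $|a'|\le1/2$.

The wall $W_\gamma(u)=\int_{-\infty}^u(e^{\gamma\min\{s,1-s\}}-1)_+\,ds$ rises only on $[0,1]$. It satisfies $|W_\gamma''|\le\gamma(1+W_\gamma')$ almost everywhere.

Given $M>0$ and a large integer $N$, let
$$k=\lceil3\log_2N\rceil,\qquad T=k+5,\qquad\kappa=\frac1{16T},\qquad t_i=t-(i-1)T.$$
Draw $\theta_1,\dots,\theta_N\in\{\pm1\}$ and $\omega,\omega'\in[0,1]$ uniformly and independently. With $s'=Ns/(2\pi)-\omega$, define the staircase
$$\zeta(s)=\frac{2\pi}N\Big(\omega+\lfloor s'\rfloor+\lambda\big(N^2(s'-\lfloor s'\rfloor)\big)\Big).$$
It satisfies $\zeta(s+2\pi)=\zeta(s)+2\pi$ and
$$|\zeta(s)-s|\le\tfrac{2\pi}N,\quad|\zeta'|\le CN^2,\quad|\zeta''|\le CN^5,\quad\mathbb P(\zeta'(s)\ne0)\le N^{-2}.\tag{2}$$
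Choose $\gamma'=O(k)$ so that $W_{\gamma'}$ has height $N/32$, and set
$$\operatorname{saw}(t)=-\kappa t+\sum_{j\ge0}W_{\gamma'}\big(t-NT-(j+\omega')NT/2\big).$$
The unit intervals on which these walls rise are called *teeth*. Each tooth cancels the drop over one period, so $\operatorname{saw}\ge-3N/32-1$.

**The valley.** The variables are $z=(p,t,(y_{ij}))$, where $p,t\in\mathbb R$ and $y_{ij}\in\mathbb C$ for $1\le i\le N$ and $0\le j\le k$. Only $\partial_p$ will be noisy. Let
$$X(t,\eta)=4\delta(\lambda_0-\lambda_{k+3})(t)+(\lambda_1-\lambda_{k+4})(t)\,\eta.$$
The closed submanifold $\mathcal M$ is parametrized by $t$ and angles $s_1,\dots,s_N$:
$$p=\sum_iX(t_i,\cos s_i),\qquad y_{i0}=e^{\mathrm is_i},\qquad y_{ij}=\lambda_{j+2}(t_i)e^{\mathrm i2^js_i}\quad(j\ge1).$$
Put $r=\operatorname{dist}(z,\mathcal M)$ and $r_0=c_0/k$, for a small absolute constant $c_0$. Let $u=r/r_0-1$ and $U=\{u<1\}$. By Lemma B.1, each $z\in U$ has a unique nearest point $\pi z\in\mathcal M$.

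**The public potential.** On $U$, put $\eta_i=\operatorname{Re}y_{i0}/|y_{i0}|$ and $P=\sum_iP_0(t_i,\eta_i)$, where
$$P_0(\cdot,\eta)=\tfrac14-\delta+(1-\lambda_1)\sqrt{\eta^2+\delta^2}-(1-\lambda_2)a(\eta)-4\delta(\lambda_0+\lambda_{k+3}).$$
Each summand is nonnegative before its stage, at least $-1/8$ during it, and equal to $1/8$ afterwards.

**The hidden potential.** For $z\in U$ with $t_i>k+2.9$, let $\hat s_i$ be the angle within $2^{-k}$ of $s_i(\pi z)$ that satisfies $e^{\mathrm i2^k\hat s_i}=y_{ik}/|y_{ik}|$. Put $q_i=\cos\zeta(\hat s_i)$ and
$$h_i=\begin{cases}0,&t_i\le0,\\ \psi(p),&0\le t_i\le1,\\ p-2\delta,&1\le t_i\le k+3,\\ q_i+\psi(p-q_i),&k+3\le t_i\le k+4,\\ q_i,&t_i\ge k+4.\end{cases}$$
We bound their signed sum from below by clipping:
$$h=\sum_i\theta_ih_i,\qquad\mu=\frac1{32}\sum_i\lambda(t_i),\qquad\tilde h=h+\psi(-h-\mu-M).$$

**The objective.** With $W=W_{30\log N}$, define
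$$F=\operatorname{saw}(t)+W(u)+\chi(u)P+\chi(\zeta(u))\,\tilde h.\tag{3}$$
The last two terms are zero outside $U$. The starting point $z^0\in\mathcal M$ has $t=0$ and all $s_i=\pi/2$.

**Proposition 3.1 (proof in Appendix B).** *Suppose $\nu\ge1$, $N\ge CM\nu^2$ and $M\ge Ck$. Then:*

1. *$F(z^0)-\inf F\le2M$.*
2. *$\operatorname{lip}\nabla F\le Ck^3(1+|\nabla F|)$ everywhere.*
3. *Suppose an algorithm receives at most $cM\nu^2$ gradients, each with independent $\mathcal N(0,\nu^2)$ noise in coordinate $p$. With probability at least $3/4$ over the instance and the run, its output has $|\nabla F|\ge c/k$.*

## 4 Theoretical analysis

### 4.1 Lower bound

**Theorem 4.1 (Time lower bound in every norm; proof in Appendix C).** *There is $d_0=d_0(K_0,S,n)$ with the following property. Take any norm on $\mathbb R^d$ with $d\ge d_0$, and any known direction $v$. Every algorithm that solves the problem under Assumption 2.1 with the line oracle needs time at least*
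$$c\left(\tau_1K_0+\mathcal T(S)+\frac{\mathcal T(K_1S)}{\log^7(2+K_1S)}\right).$$
*In particular, this bound holds under Assumptions 2.1 and 2.2 with $S=\rho^2\sigma^2/\varepsilon^2$.*

*Proof sketch.* We align coordinate $p$ with $v$ and place the other coordinates in a nearly Euclidean section of the dual space. After rescaling, $M\asymp K_1/k^5$ and $\nu^2\asymp S/k^2$. This gives the third term. The first two follow from standard arguments.

**Discussion.** For a fixed cluster and fixed problem constants with $L_1>0$, the third term is of order $\varepsilon^{-3}$ up to logarithms. It is present even when all but one of the partial derivatives are exact.

### 4.2 Matching upper bound

Let $V=v^\perp$ and $\rho_V=\sup_{y\in V\setminus\{0\}}|y|/\|y\|$. Suppose the orthogonal projection of the noise onto $V$ has variance at most $\sigma_V^2$. Put $S_V=\rho_V^2\sigma_V^2/\varepsilon^2$.

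**Theorem 4.2 (Time upper bound; proof in Appendix D).** *Let Assumption 2.1 hold, and let the oracle be unbiased with $\mathbb E\langle g-\nabla f,e\rangle^2\le S\varepsilon^2$. In every norm and dimension, an algorithm that knows $v$ and the problem parameters solves the problem in time*
$$\widetilde O\big(K_0\,\mathcal T(S_V)+(1+K_1)\,\mathcal T(S)\big),$$
*where $\widetilde O$ hides a fixed power of $\log K_0$.*

**Corollary 4.3.** *Suppose $d\ge d_0$, and either $n\le S$ or all $\tau_i$ are equal. The optimal time is*
$$\widetilde\Theta\big(\tau_1K_0+(1+K_1)\,\mathcal T(S)\big)$$
*in each of the following settings:*

- *(a) the line oracle, in any norm;*
- *(b) Assumption 2.2 with $S=\rho^2\sigma^2/\varepsilon^2$, in any norm, when $L_0\asymp L_1\varepsilon$;*
- *(c) Assumption 2.2 with the same $S$, in the norm $\|x\|^2=x_1^2+\max\{1,\sigma^2/\varepsilon^2\}\sum_{i>1}x_i^2$.*

*In (b), Ringmaster LMO attains this time.*

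*Proof.* If $n\le S$, then $K_1\mathcal T(S)\le2K_1SH_n/n\le2\mathcal T(K_1S)$. For equal workers, $K_1\mathcal T(S)\le\tau_1K_0+\mathcal T(K_1S)$. Theorem 4.1 thus gives the lower bounds.

The upper bound in (b) is (1). For (a), we have $S_V=0$. For (c), taking $v=e_1$ gives $S_V\le1$. In both cases, apply Theorem 4.2 and $\mathcal T(1)\le2\tau_1$. ∎

**Discussion.** For these workers, the corollary determines how far (1) can be improved. A favorable norm or noise structure can reduce the number of full batches from $K_0$ to about $1+K_1$. No norm allows a further polynomial reduction.

In the guarantee of Sadiev et al., $L_1$ affects only lower-order terms. For the line oracle it determines the exponent, which is $3$ when $L_1>0$ and $2$ when $L_1=0$.

## 5 Conclusion

Under generalized smoothness, one noisy direction forces the cost $L_1\Delta_0\rho^2\sigma^2/\varepsilon^3$, up to logarithms, in every high-dimensional norm.

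The results have several limitations. The required dimension is polynomial for Euclidean norms, but our proof needs exponential dimension for general norms. The oracle returns no function values. For unequal workers with $n>S$, a gap remains between $\mathcal T(K_1S)$ and $K_1\mathcal T(S)$. Finally, when $K_1\ll K_0$, we do not determine the complexity of each individual norm under unrestricted noise.

## A Auxiliary lemmas

The first lemma is the usual counting argument for this model (Tyurin and Richtárik, 2023).

**Lemma A.1.** *Any batch of $R$ queries can be completed in time $\mathcal T(R)$. Receiving at least $R>0$ answers takes time at least $\mathcal T(R)/2$. Moreover, $\mathcal T(R+R')\le\mathcal T(R)+\tau_1R'$, and $\mathcal T(AR)\le A\mathcal T(R)$ for $A\ge1$.*

*Proof.* At time $t=H_m(1+R/m)$, we have $\sum_{i\le m}\lfloor t/\tau_i\rfloor\ge tm/H_m-m=R$. Conversely, suppose $R$ answers arrive by time $t$, and let $m$ count the workers with $\tau_i\le t$. Then $H_m\le t$ and $R\le tm/H_m$. The last two inequalities follow from the definition and $H_m/m\le\tau_1$. ∎

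**Lemma A.2 (Federer, 1959, Theorems 4.8 and 4.18).** *Let a closed submanifold $\mathcal M$ satisfy $\operatorname{dist}(z'-z,T_z\mathcal M)\le|z'-z|^2/(2R)$ for all $z,z'\in\mathcal M$. Within distance $R/2$ of $\mathcal M$, the nearest-point map $\pi$ is well defined and $2$-Lipschitz. In this region and off $\mathcal M$, the distance $r$ has gradient $(z-\pi z)/r$, which is normal to $T_{\pi z}\mathcal M$.*

In particular, $\operatorname{lip}\nabla r\le3/r$ there.

**Lemma A.3.** *If $d\ge\exp(Cd')$, there is a linear map $B:\mathbb R^{d'}\to\mathbb R^d$ with $Be_1=v$ and $|z|/3\le\|Bz\|_*\le3|z|$.*

*Proof.* By Dvoretzky's theorem, every normed space of dimension $m$ has a subspace of dimension at least $c\log m$ that is $2$-isomorphic to Euclidean space (Milman and Schechtman, 1986). Applied to $(e^\perp,\|\cdot\|_*)$, it gives a map $B_0$ with $|y|\le\|B_0y\|_*\le2|y|$.

Set $B(p,y)=pv+B_0y$. The upper bound is immediate. Pairing with $e$ gives $\|B(p,y)\|_*\ge|p|$, and the triangle inequality gives $\|B(p,y)\|_*\ge|y|-|p|$. These imply the lower bound. ∎

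## B Proof of Proposition 3.1

**Lemma B.1.** *The manifold $\mathcal M$ satisfies the hypothesis of Lemma A.2 with an absolute constant $R>0$.*

*Proof.* It suffices to consider $z,z'\in\mathcal M$ with $|z-z'|\le1/10$. Let $j_i$ be the largest index with $|y_{ij_i}|=1$ at $z$. Between the two clock values, all amplitudes with $j\ge j_i+2$ vanish.

Let $\Delta_i\in[-\pi,\pi]$ be the difference of the angles. For $j\le j_i$,
$$|e^{\mathrm i2^j\Delta_i}-1|\le2|y'_{ij}-y_{ij}|.$$
If $2^j|\Delta_i|\le\pi$, this implies $2^j|\Delta_i|\le\pi|y'_{ij}-y_{ij}|\le\pi/10$. Induction on $j$ therefore gives $2^{j_i}|\Delta_i|\le\pi|y'_{ij_i}-y_{ij_i}|$.

In the coordinates $(t,(2^{j_i}s_i)_i)$, the two parameters thus differ by at most $\pi|z-z'|$. The second derivative of the parametrization is bounded by $C$ between them. Indeed, the frequencies $2^{j-j_i}\le2$ sum geometrically, and only one stage varies with $t$ at a time. Taylor's theorem proves the claim. ∎

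**Derivative bounds.** Near $t_i=0,1,k+3,k+4$, respectively, the following quantities are smaller than $\delta$ on $U$:
$$|p|,\qquad|p-4\delta|,\qquad|p-q_i-4\delta|,\qquad|p-q_i|.$$
Adjacent formulas for $h_i$ therefore agree on neighborhoods, and $h_i$ is smooth.

Locally, $\hat s_i=2^{-k}\arg y_{ik}+\text{const}$. By (2) and $2^k\ge N^3$, the first two derivatives of $q_i$ are $O(1/N)$. Also $|h_i|\le2$ and $|\partial_ph_i|\le1$, and only the current stage can have $\partial_ph_i\ne0$. The summands of $P$ use separate variables $y_{i0}$, and only one varies with $t$ at a time. Hence, on $U$,
$$|\nabla h|,\ |\nabla\tilde h|,\ \|\nabla^2h\|,\ \|\nabla^2\tilde h\|,\ \|\nabla^2P\|\le C,\qquad|P|,\ |\nabla P|,\ |\tilde h|\le CN.\tag{4}$$
The constants in (4) do not depend on the small constant $c_0$.

Both cutoffs in (3) equal $1$ for $u\le1/3$ and $0$ for $u\ge2/3$. Between these values, $W'\ge N^{10}-1$. There, the last two terms of (3) have gradients, and local gradient Lipschitz constants, of size $O(N^7)$.

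**Part 1.** We have $F(z^0)=0$ and $\tilde h\ge-\mu-M-1$. If $u\ge1/3$, then $W\ge N^9$ and $F\ge0$. Suppose $u<1/3$.

- For $t\le0$, we have $F\ge0$.
- In stage $i$, we have $F\ge-i/16+(i-2)/8-i/32-M-1\ge-M-2$.
- For $t\ge NT$, we have $F\ge-3N/32-1+N/8-N/32-M-1=-M-2$.

**Part 2.** On a tooth, every term of (3) except $\operatorname{saw}$ is locally independent of $t$. Hence $|\operatorname{saw}'|\le1+|\nabla F|$ everywhere. On teeth within $U\setminus\mathcal M$, we also have $\partial_tr=0$.

Next, $|\langle\nabla P,\nabla r\rangle|\le C$. Completed stages contribute nothing to $\nabla P$. If $t_i\le-1$, then $r$ is locally invariant under rotation of $y_{i0}$, and the gradient of the $i$th summand points along that rotation. At most two other summands remain.

Pairing $\nabla F$ with $\nabla r$ now gives $|\nabla F|\ge W'/(2r_0)-C$. This includes the cutoff region, where $W'$ dominates. Therefore
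$$\operatorname{lip}\nabla F\le Ck(1+|\operatorname{saw}'|)+Ck(1+W')/r_0^2\le Ck^3(1+|\nabla F|).$$

**Lemma B.2.** *Suppose $t$ is on no tooth, and suppose $h+\mu+M\ge0$ if $z\in U$. Then $|\nabla F(z)|\ge c/k$.*

*Proof.* For $u\ge1$, the gradient is $-\kappa e_t$. For $2/3\le u<1$, pair it with the tangent vector $\partial_t$ at $\pi z$. That vector has length at most $C$, and the pairing is $-\kappa$. For $1/3\le u\le2/3$, the wall dominates.

For $u<1/3$, we have $\nabla F=\nabla G+\nabla[W(u)]$, where $G=-\kappa t+P+h$. Consider $G$ on $\mathcal M$, and differentiate in $t$ with all angles fixed.

- On $t_i\in[0,1]\cup[k+3,k+4]$, the term $-4\delta(\lambda_0+\lambda_{k+3})$ offsets the change in $\theta_ih_i$, since $|\psi'|\le1$.
- On $t_i\in[1,2]$, the contribution is $\lambda_1'(\theta_i\eta_i-\sqrt{\eta_i^2+\delta^2})\le0$.
- On $t_i\in[2,3]$, the contribution is $\lambda_2'a(\eta_i)$.
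- At all other times, $P+h$ does not change.

Thus $\partial_tG\le-\kappa$ unless $t_i\in[2,3]$ and $|\eta_i|<3/4$. In that case,
$$|\partial_{s_i}G|=|\sin s_i|\,|\theta_i-(1-\lambda_2)a'(\eta_i)|\ge1/4,$$
and the tangent vector $\partial_{s_i}$ has length at most $\sqrt2$.

So $G$ has derivative at least $c\kappa$ along some unit tangent at $\pi z$. By (4), its derivative at $z$ in the same direction is at least $c\kappa-Cr_0\ge c\kappa/2$. The wall gradient is orthogonal to this direction. ∎

**Part 3.** Let the algorithm receive $Q\le cM\nu^2$ answers. Define $\bar h_i$ by replacing $q_i$ with $\cos\hat s_i$, and put $\bar h=\sum_i\theta_i\bar h_i$. By (2), $|h-\bar h|\le2\pi$.

Consider an *ideal oracle* with the same noise and with mean
$$-\kappa e_t+\nabla[W(u)+\chi(u)P]+\chi(u)(\partial_p\bar h)e_p.\tag{5}$$
A run with this oracle is independent of $(\omega,\omega')$. Let $\mathcal E$ be the event that some query, or the output, lies in $U$ and has $\bar h+\mu+M<7$.

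First delete the last term of (5), and call the resulting law $\mathbb P_0$. The run is then independent of $\theta$. In stage $i$, at most $i$ of the $\bar h_j$ are nonzero, and $\mu\ge(i-1)/32$. After the last stage, take $i=N$. Before the first, $\bar h=0$. Hoeffding's inequality gives
$$\mathbb P_0(\mathcal E)\le(Q+1)\max_{i\ge1}\exp\left(-\frac{(M/2+i/32)^2}{8i}\right)\le(Q+1)e^{-M/128}\le e^{-M/256}.$$

The deleted term has magnitude at most $1$ and lies along the noise. The joint law of $\theta$ and the ideal run thus has Kullback–Leibler divergence at most $Q/(2\nu^2)$ from $\mathbb P_0$. Data processing, applied to the indicator of $\mathcal E$, yields
$$\mathbb P(\mathcal E)\le\frac{Q/(2\nu^2)+\log2}{M/256}\le\frac18.$$

Each point supplies at most $N+1$ arguments to $\zeta$. It lies on a tooth with probability at most $2/(NT)$. By independence and (2), except with probability $C(Q+1)/N$, the ideal run avoids all teeth and has $\zeta'=0$ at all these arguments.

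Outside this exception and $\mathcal E$, the true gradient at each query differs from (5) only by $O(1/N)e_p$. Since $\nu\ge1$, the two answers can be coupled to agree except with probability $O(1/N)$. Coupling successively, the real and ideal runs agree and the output satisfies Lemma B.2 with probability at least
$$\tfrac78-C(Q+1)/N\ge\tfrac34.\qquad∎$$

## C Proof of Theorem 4.1

We prove each term separately. A random hard instance yields a fixed one for each algorithm by averaging. With $B$ from Lemma A.3, the function
$$f(x)=\alpha F\big(z^0+\beta B^\top(x-x_0)\big)\tag{6}$$
has gradient $\alpha\beta B\nabla F$. Also, $|B^\top x|\le3\|x\|$.

**The term $\mathcal T(S)$.** Take
$$f_\pm(x)=\tfrac{L_0}2\langle v,x-x_0\rangle^2\pm2\varepsilon\langle v,x-x_0\rangle.$$
Both functions are admissible, and their sets of $\varepsilon$-stationary points are disjoint. Each answer contributes divergence $8/S$. By Pinsker's inequality, solving both requires at least $S/36$ answers. Now apply Lemma A.1.

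**The term $\tau_1K_0$.** We use the hidden-chain argument of Carmon et al. (2020) and Woodworth et al. (2018). For independent uniform unit vectors $w_1,\dots,w_J\in\mathbb R^m$, put
$$b_i=\sqrt{1+|y_i|^2},\qquad p_i=\langle w_i,y_i\rangle-b_i/2,\qquad p_0=1,$$
$$F(y)=\sum_{i=1}^J\big[b_i/4-\lambda(p_{i-1})(\pi+2\arctan p_i)\big].$$
This function is $C$-smooth and has gap at most $7J$ from $z^0=0$. Its $i$th gradient block is $y_i/(4b_i)-A_i\nabla p_i$, where $A_i\ge0$ and $|\nabla p_i|\ge1/2$.

Suppose $p_J\le0$, and take the first $i$ with $p_i\le1$. If $p_i\ge-1$, then $A_i\ge1$. Otherwise $|y_i|\ge1/3$ and $\langle y_i,\nabla p_i\rangle=p_i+1/(2b_i)<0$. Either way, $|\nabla F|\ge1/13$.

Consider a run that answers queries issued in $[(i-1)\tau_1,i\tau_1)$ as if $w_{i+1}=\dots=w_J=0$. Its points chosen before time $i\tau_1$ are independent of $w_i,\dots,w_J$. Each therefore has $p_l>0$ with probability at most $e^{-m/8}$, for every $l\ge i$.

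Take $m\ge C\log(2nJ)$. With probability at least $3/4$, none of these events occurs for an answered query or an output before time $J\tau_1$. The answers are then the true ones, and the output has $p_J\le0$. Finally, use (6) with $\alpha\beta=40\varepsilon$, $\beta=cL_0/\varepsilon$ and $J=\lfloor\Delta_0/(7\alpha)\rfloor\asymp K_0$.

**The main term.** We may assume $L_1>0$. Take $N=\lceil C(1+K_1S)\rceil$, and use (3) in (6) with
$$\alpha\beta=C_1k\varepsilon,\qquad\beta=\frac{L_1}{C_2k^4},\qquad M=\frac{\Delta_0}{2\alpha}\asymp\frac{K_1}{k^5},\qquad\nu^2=\frac S{C_1^2k^2}.$$
Here $C_1$ and then $C_2$ are large absolute constants.

If $\nu<1$ or $M<Ck$, then $K_1S/k^7\le C(K_0+S)$. The claim then follows from the first two terms and Lemma A.1.

Otherwise Proposition 3.1 applies. The gap is at most $\Delta_0$. Since $L_1\varepsilon\le L_0$,
$$\operatorname{lip}\nabla f\le Ck^3\big(\alpha\beta^2+\beta\|\nabla f\|_*\big)\le L_0+L_1\|\nabla f\|_*.$$
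The line oracle is $\alpha\beta B$ applied to the oracle of the proposition. Ordering the answers by arrival turns an asynchronous run into a sequential one. Hence $\Omega(K_1S/k^7)$ answers are necessary, and Lemma A.1 completes the proof. ∎

## D Proof of Theorem 4.2

Rescale so that $\varepsilon=1$. Write $\|g\|_V=\sup\{\langle g,y\rangle:y\in V,\ \|y\|\le1\}$. Splitting a unit vector along $e$ and $V$ gives
$$\|g\|_*\le|\langle g,e\rangle|+2\|g\|_V.\tag{7}$$

**Lemma D.1.** *Suppose $\nabla f$ is $1$-Lipschitz within distance $R\ge2$ of $x$. In time $\widetilde O(R\,\mathcal T(S_V)+\mathcal T(S))$, one can find either a point with $\|\nabla f\|_*\le1$ or a point with $f\le f(x)-\widetilde\Omega(R)$, and report which. The failure probability enters the time logarithmically.*

*Proof.* We first describe the estimates, and then argue on the event that all of them are accurate.

**Estimates.** A mean of $O(1+S_V)$ gradients has $\|\cdot\|_V$-error at most $1/48$ with probability $3/4$. Repeat logarithmically often, and select a mean within $1/24$ of a majority of the means. Its error is at most $1/16$ with high probability.

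Next, take $q$ segments of total length at most $D$. Put $S'=S_V$ if they are parallel to $V$, and $S'=S$ if they are parallel to $e$. The total change of $f$ over them can be estimated within $\eta$ from one batch of size
$$\widetilde O\big(q+(D^2/\eta)^{2/3}+S'D^2/\eta^2\big).\tag{8}$$
To see this, cut them into pieces of lengths $l_i\le(\eta^2/(8D))^{1/3}$. Estimate each line integral from $1+\lceil8l_iDS'/\eta^2\rceil$ uniform points. The sum is unbiased, with variance at most $\sum l_i^4+\eta^2/8\le\eta^2/4$. Take a median of repetitions.

**Trails and forks.** Put $b=1/128$. For $s=\pm1$, an *$s$-trail* is a walk with moves of length at most $1/2$, some of them marked. Each marked move equals $se/2$. Each maximal run of unmarked moves has total displacement in $V$.

The *excess* of a move $y\to y'$ is $f(y')-f(y)+b$. Write $E(A)$ and $\bar E(A)$ for the total and mean excess of a set of moves. The *credit* of a trail is
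$$f(\text{start})-f(\text{end})+E(\text{marked moves}).$$

Set $D_0=1$, and recursively define
$$m_j=\min\{\lceil2D_j^{1/4}\rceil,\lfloor R/D_j\rfloor\},\qquad D_{j+1}=m_jD_j,\qquad a_j=b4^{-j}D_j.$$
Stop at the first $J$ with $D_J>R/2$. Then $D_J\le R$ and $J=O(\log\log(4R))$.

A *level-$j$ fork* is a pair of trails, one of each sign, with a common start. Each has at most $D_j$ moves and credit at least $a_j$. Every prefix ending with a marked move must also have nonnegative credit.

**Level zero.** Estimate the gradient by $\hat g$. If $\|\hat g\|_V>3/16$, both trails consist of one unmarked LMO step of length $1/8$ within $V$. This step decreases $f$ by at least $b$. Otherwise use the marked moves $\pm e/2$. In the latter case, $\|\nabla f\|_V\le1/4$ at the start.

**The next level.** Begin with two empty walks and perform $m_j$ rounds. In each trail, group the marked moves into *blocks* according to the level-$j$ fork that produced them.

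If some trail has no marked move, the round is a *restart*. Build a level-$j$ fork at its end. Replace the two trails by this walk followed by the respective trails of the new fork.

Otherwise, do the following for each sign $s$.

1. Build a level-$j$ fork at the end of the $s$-trail. Call its $s$-trail $\Gamma$ and its other trail $\Gamma'$.
2. Let $B$ be the last block. If $\Gamma'$ has more than $|B|$ marked moves, cut it after the $|B|$th.
3. Let $A'$ be the marked moves of $\Gamma'$, and let $A$ be the last $|A'|$ moves of $B$. Estimate $Z=E(A)+E(A')$ within $a_j/8$, using $0$ if the sets are empty.
4. If the estimate exceeds $a_j/8$, append $\Gamma$ and store $(A,A')$. In this case $Z>0$.
5. Otherwise append $\Gamma'$ without marks, and unmark $A$. In this case $Z\le a_j/4$.

These operations preserve the trail property. Track the credit minus $a_j/2$ times the number of blocks. A restart raises this potential by at least $a_j/2$ over that of the retained walk, and step 4 also raises it by at least $a_j/2$.

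Step 5 changes the credit by $\operatorname{credit}(\Gamma')-Z$. If $\Gamma'$ was not cut, its credit is at least $a_j$. If it was cut, its credit is nonnegative and a block disappears. Thus both potentials are at least $ia_j/4$ after round $i$, and the final credits are at least $a_{j+1}$.

A prefix ending in a surviving mark consists of an earlier state of the trail followed by a prefix of a level-$j$ trail. Both have nonnegative credit. So the result is a level-$(j+1)$ fork.

**Cost of a fork.** Follow the walk from the start of $A$ to the end of $A'$, replace its unmarked runs by chords, and close the loop. The total change of $f$ around this loop is zero. Hence $Z-2b|A|$ is minus the change over at most $2D_j$ segments parallel to $V$, of total length at most $D_{j+1}$.

Since $m_j\le3D_j^{1/4}$ and $4^J$ is polylogarithmic, (8) gives a batch of size $\widetilde O(D_j(1+S_V))$. At most $2^{J-j}D_J/D_j$ level-$j$ forks are built. A level-$J$ fork therefore takes time $\widetilde O(R\,\mathcal T(S_V))$. All queries stay in the given ball.

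**Using the fork.** Estimate the total excess of each trail within $a_J/8$. If an estimate is at most $a_J/4$, that trail's endpoint lowers $f$ by at least $a_J/2=\widetilde\Omega(R)$.

Otherwise both excesses are positive. We then descend through the levels, estimating mean excesses within $\vartheta=b/(4\log_2R)$.

Suppose the two trails of a level-$(j+1)$ fork contain nonempty marked sets with mean excess at least $-\gamma$, where $\gamma\ge0$. In each trail, repeatedly halve the list of blocks meeting the set, and keep the part with the larger estimated mean. This leaves a set within one block, with mean at least $-\gamma'$, where
$$\gamma'=\gamma+4\vartheta\log_2m_j.$$

The first blocks of both trails come from the same fork, namely that of the last restart. List the forks producing the blocks from the selected negative block, through this common fork, to the selected positive block. Call them $\Phi_1,\dots,\Phi_l$.

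The selected sets and the stored pairs give nonempty marked sets $A_i^\pm$ in the two trails of each $\Phi_i$, with
$$\bar E(A_1^-),\ \bar E(A_l^+)\ge-\gamma',\qquad\bar E(A_i^+)+\bar E(A_{i+1}^-)>0.$$
Estimate $\bar E(A_i^+)$ at the middle index. If the estimate is nonnegative, then $\bar E(A_i^+)\ge-\vartheta$, and we keep the indices up to $i$. Otherwise $\bar E(A_{i+1}^-)\ge-\vartheta$, and we keep the others. Bisection ends at one level-$j$ fork with both means at least $-\gamma'$.

Starting from $\gamma=0$, we reach a level-zero fork at some point $y$, with two marked moves of excess at least $-b$. Thus $f(y\pm e/2)-f(y)\ge-2b$, and smoothness gives $|\langle\nabla f(y),e\rangle|\le1/2$. By (7), $\|\nabla f(y)\|_*\le1$.

This phase uses $O(\log R)$ batches, each of size $\widetilde O(R+S)$ by (8). Lemma A.1 gives the stated time. ∎

**Completing the proof.** Rescale so that also $L_0=1$. The gap is now at most $K_0$. Put $\Lambda=K_0/\max\{1,K_1\}\ge1$, so that $L_1\le1/\Lambda$. By Grönwall's inequality, $\nabla f$ is Lipschitz within distance $\Lambda$ of $x$, with constant at most
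$$\exp(1)\,\big(1+\|\nabla f(x)\|_*/\Lambda\big).$$

At the current point, compute $\hat g$ with dual-norm error at most $1$. By (7), this takes $\widetilde O(1+S+S_V)$ queries.

- If $\|\hat g\|_*>5\Lambda$, then $G=\|\nabla f(x)\|_*\ge4\Lambda$. The LMO direction of $\hat g$ has slope at most $-G/2$, and the Lipschitz constant is at most $4G/\Lambda$. A step of length $\Lambda/8$ decreases $f$ by at least $G\Lambda/32\ge\Lambda/8$.
- Otherwise the Lipschitz constant is at most $20$. Apply Lemma D.1 to $y\mapsto20f(x+y/20)$ with $R=20\Lambda$.

Each iteration either finds a stationary point or decreases $f$ by $\widetilde\Omega(\Lambda)$. There are therefore $\widetilde O(K_0/\Lambda)$ iterations, each taking time $\widetilde O(\Lambda\mathcal T(S_V)+\mathcal T(S))$. A union bound over the $\widetilde O(K_0)$ estimates gives success probability at least $2/3$ within the claimed time. ∎
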